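# The Worst-Case Bias of Off-Policy Natural Actor-Critic with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how much off-policy natural actor-critic amplifies the approximation error of its $n$-step TD critic. For effective horizon $H=1/(1-\gamma)$, approximation error $\xi$ and constant actor stepsize $\beta$, the worst-case asymptotic bias is of order
$$\min\{H,\;H\xi+H^2\min(\beta\xi^2,\xi)\}.$$
Chen, Khodadadian and Maguluri bounded this bias by $4H^2\xi$ and suggested that the factor $H^2$ is unavoidable. For their stepsize, the best possible factor is instead of order $H^{3/2}$. Our upper bound is a finite-sample guarantee that also covers the last iterate. The matching lower bound holds at every iteration, uses two actions and at most eight features, and survives small perturbations of the critic. It rests on a theorem about the critic alone: the error of the projected Bellman equation can approximate any continuous function of the policy.

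## 1. Introduction

Actor-critic algorithms for reinforcement learning alternate between two steps. A critic estimates the $Q$-function of the current policy, and an actor uses the estimate to improve the policy. In natural actor-critic (NAC), the actor takes a natural policy gradient (NPG) step (Kakade, 2001). In large problems the critic must use function approximation, and it often has to learn off-policy, from the data of a fixed behavior policy.

Chen, Khodadadian and Maguluri (2021), henceforth CKM, showed that an $n$-step TD critic with linear features is stable in this setting when $n$ is large. Their bound for the resulting NAC algorithm contains a term $4H^2\xi$ that no amount of data removes. Here $H=1/(1-\gamma)$, and $\xi$ bounds the sup-norm error of the critic's limit. They suggested that $H^2$ cannot be improved, because it is tight for approximate policy iteration (API).

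NAC differs from the classical API example in two ways. Its actor accumulates all past estimates with a finite stepsize. Its errors come from one fixed projection and cannot be chosen freely. We therefore ask:

*Which errors can the projected Bellman equation produce, and how does the damage they cause depend on the speed of the actor?*

### 1.1 Main Contributions

**A Sharp Formula for the Bias.** For every constant stepsize, we characterize the worst-case bias up to absolute constants. The best coefficient of $\xi$ is of order
$$H+\min(\sqrt{\beta}H^{3/2},H^2).$$
For the stepsize $\beta=\log|\mathcal A|$ of CKM, the exponent of the horizon is thus $3/2$.

**The Errors of the Critic.** Any continuous error rule on any finite MDP can be reproduced, to any accuracy, by the exact $n$-step critic on a larger MDP. The approximation error exceeds the size of the prescribed errors by an arbitrarily small amount.

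**A Trap for the Actor.** We construct a four-state MDP in which errors at one state keep the actor permanently suboptimal, although the optimal policy never visits that state. The trap exploits the discreteness of the update, and its depth grows with the stepsize.

**A Last-Iterate Guarantee.** With $\beta=1-\gamma$, the last iterate reaches bias $5H\xi$ at rate $\mathcal O(1/T)$, at all states and without knowledge of $\xi$.

### 1.2 Related Literature

**API.** The $H^2\xi$ bound and its tightness are in Bertsekas and Tsitsiklis (1996, Section 6.2). Russo (2020) obtained the lower bound with state aggregation, and showed that stationary points of policy gradient lose only $\mathcal O(H\xi)$ with that representation. Order $H\xi$ is also attained by non-stationary policies (Scherrer and Lesner, 2012) and by confident API (Weisz et al., 2022). The latter takes the accuracy as an input and leaves the log-linear class.

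**NPG with Small Stepsizes.** The regret argument of Even-Dar et al. (2009), as used by Abbasi-Yadkori et al. (2019) and Agarwal et al. (2021), gives bias $\mathcal O(H\xi)$ for the averaged iterate at rate $T^{-1/2}$. For a fixed stepsize it leaves an extra term that does not vanish with $\xi$. Vieillard et al. (2020) obtained linear dependence on $H$ for KL-regularized value iteration, where the errors are those of Bellman backups.

**NPG with Large Stepsizes.** The faster rates of CKM, Chen and Maguluri (2022), Johnson et al. (2023) and Nanda and Chen (2026) come with error terms of order at least $H^2\xi$. In the average-reward setting, Arda and Eryilmaz (2026) report experiments in which the error floor is insensitive to the stepsize. We know of no earlier lower bound that locates the transition between $H\xi$ and $H^2\xi$.

**Off-Policy TD-Learning.** Off-policy fixed points can be far worse than the best linear approximation (Kolter, 2011; Amortila et al., 2023). We use this amplification to prescribe the error for all policies at once. Encoding a polynomial as the value of a chain of states is a device from parametric MDPs (see Junges et al., 2021).

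*Table 1. Bias bounds for a critic with sup-norm error $\xi$.*

| Algorithm | Reference | Bias | Iterate |
|---|---|---|---|
| API | Bertsekas and Tsitsiklis (1996) | $\Theta(H^2\xi)$ | last |
| Confident API | Weisz et al. (2022) | $\mathcal O(H\xi)$ | last |
| NPG, $\beta\propto T^{-1/2}$ | regret argument | $\mathcal O(H\xi)$ | averaged |
| NAC, $\beta=\log\lvert\mathcal A\rvert$ | CKM | $\mathcal O(H^2\xi)$ | averaged |
| NAC, increasing stepsizes | Chen and Maguluri (2022) | $\mathcal O(H^2\xi)$ | last |
| NAC, any constant $\beta$ | this work | $\Theta(H\xi+H^2\min(\beta\xi^2,\xi))$ | both |

All entries are understood to be capped at the trivial order $H$.

## 2. Main Results

Sections 2.1 and 2.2 recall the setting and algorithm of CKM. Section 2.3 describes the errors of the critic, Section 2.4 gives the upper and lower bounds, and Section 2.5 treats the choice of stepsize.

### 2.1 Preliminaries

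An MDP has a finite state space $\mathcal S$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, transition matrices $P_a$, rewards $|\mathcal R(s,a)|\le1$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The value functions of a stationary policy $\pi$ are $V^\pi$ and $Q^\pi$, and $\mathcal T_\pi$ is its Bellman operator on $Q$-functions. An optimal policy $\pi^*$ has value $V^*$. For a distribution $\mu$, let $V(\mu)=\sum_s\mu(s)V(s)$.

The feature matrix $\Phi$ has $d$ linearly independent columns and rows $\phi(s,a)^\top$ with $\|\phi(s,a)\|_1\le1$. The actor uses the policies $\pi_\theta(a|s)\propto\exp(\phi(s,a)^\top\theta)$.

**Assumption 2.1.** The behavior policy $\pi_b$ has full support, and its state chain is irreducible and aperiodic.

An *instance* consists of an MDP, a feature matrix and such a behavior policy. Let $\kappa_b$ be the stationary state-action distribution of $\pi_b$, let $\kappa_{b,\min}$ be its smallest entry, and put $\mathcal K=\operatorname{diag}(\kappa_b)$.

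### 2.2 Off-Policy NAC with a Multi-Step Critic

Call $n$ *admissible* if $\gamma_c:=\gamma^n/\sqrt{\kappa_{b,\min}}<1$. For such $n$, the projected Bellman equation
$$w=(\Phi^\top\mathcal K\Phi)^{-1}\Phi^\top\mathcal K\,\mathcal T_\pi^n(\Phi w)\tag{1}$$
has a unique solution $w_\pi$ (CKM, Proposition 3.1). The approximation error is
$$\xi_n=\sup_\theta\|\Phi w_{\pi_\theta}-Q^{\pi_\theta}\|_\infty .$$

**Algorithm 1 (CKM).** Set $\theta_0=0$ and write $\pi_t=\pi_{\theta_t}$. For $t=0,\dots,T-1$:

1. Start from $w=0$. On the next block of $K+n$ steps of the behavior trajectory, perform $K$ updates
$$w\leftarrow w+\alpha\phi_k\sum_{i=k}^{k+n-1}\gamma^{i-k}\Big(\prod_{j=k+1}^{i}\rho_j\Big)\big(\mathcal R(S_i,A_i)+\gamma\rho_{i+1}\phi_{i+1}^\top w-\phi_i^\top w\big),$$
where $\phi_i=\phi(S_i,A_i)$ and $\rho_i=\pi_t(A_i|S_i)/\pi_b(A_i|S_i)$. Call the result $w_t$.
2. Set $\theta_{t+1}=\theta_t+\beta w_t$.

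CKM output $\pi_{\hat T}$, with $\hat T$ uniform on $\{0,\dots,T-1\}$. We also study $\pi_T$.

We use their guarantee for the critic. Let $t_\alpha$ be the mixing time of the behavior chain to total variation accuracy $\alpha$. Put $\tau=t_\alpha+n+1$, $\zeta_{\max}=\max_{s,a}1/\pi_b(a|s)$, $f=\sum_{i=0}^n(\gamma\zeta_{\max})^i$ and $\ell=(1-\gamma_c)\lambda_{\min}(\Phi^\top\mathcal K\Phi)$.

**Fact 2.1** (CKM, Theorem 2.1 and Lemma B.4). *If $n$ is admissible, $\alpha\tau\le\ell/(456f^2)$ and $K\ge\tau$, then for every $t$,*
$$\mathbb E\|w_t-w_{\pi_t}\|_2^2\le\sigma^2:=\Big(1+\frac{2H}{\sqrt\ell}\Big)^2\Big[(1-\ell\alpha)^{K-\tau}+\frac{114f^2\alpha\tau}{\ell}\Big].$$

Thus $\sigma$ can be made arbitrarily small. The *exact critic* is the limiting case $w_t=w_{\pi_t}$, for which we set $\sigma=0$.

### 2.3 Errors of the Projected Bellman Equation

One might hope that (1) restricts how the error varies with the policy. Our first theorem shows that, on a prescribed set of states, it imposes essentially nothing beyond continuity.

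**Theorem 2.1.** *Let $M$ be an MDP with state space $\mathcal S$. Let $e$ be a continuous map from its stationary policies to $\mathbb R^{\mathcal S\times\mathcal A}$, and let $\varepsilon>0$. There exist an integer $n_0$ and an instance, whose MDP $M'$ has state space $\mathcal S'\supset\mathcal S$ and the same actions and discount factor, with the following properties.*

1. *There are $d=|\mathcal S||\mathcal A|$ features. For $s\in\mathcal S$, the vector $\phi(s,a)$ is the unit vector indexed by $(s,a)$.*
2. *If $\pi'$ is any policy of $M'$ and $\pi$ is its restriction to $\mathcal S$, then $|V_{M'}^{\pi'}(s)-V_M^\pi(s)|\le\varepsilon$ for all $s\in\mathcal S$.*
3. *Every $n\ge n_0$ is admissible. For all such $n$ and all $\theta$, with $\pi$ the restriction of $\pi_\theta$ to $\mathcal S$,*
$$\|w_{\pi_\theta}-Q_M^\pi-e(\pi)\|_\infty\le\varepsilon .$$
4. *For all $n\ge n_0$, we have $\xi_n\le\max_\pi\|e(\pi)\|_\infty+\varepsilon$.*

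Part 4 covers the added states and all log-linear policies, including those the actor never reaches. This is what allows a lower bound in terms of $\xi_n$.

### 2.4 Finite-Sample Upper and Lower Bounds

Let $\psi(\delta)=\min(\beta\delta^2/2,\,2\delta)$.

**Theorem 2.2.** *Run Algorithm 1 with any $\beta>0$ and an admissible $n$, either under the conditions of Fact 2.1 or with the exact critic. If $\xi_n\le\xi$, then for all $T\ge1$,*
$$\mathbb E\|V^*-V^{\pi_T}\|_\infty\le\underbrace{\frac{H\log|\mathcal A|}{\beta T}+\frac{2H^2}{T}}_{B_1:\ \text{initialization}}+\underbrace{4H(\xi+\sigma)}_{B_2:\ \text{direct error}}+\underbrace{H^2\psi(\xi+\sigma)}_{B_3:\ \text{stepsize error}}.$$
*The same bound holds for $V^*(\mu)-\mathbb E[V^{\pi_{\hat T}}(\mu)]$, for every $\mu$, with $B_2$ halved.*

The term $B_2$ is the cost of confusing actions whose values are close. The term $B_3$ is the only place where $H^2$ multiplies the error. It is quadratic in the error until a single erroneous update can change the policy by a constant amount.

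Both terms are necessary. Define
$$b(\beta,\xi)=\min\{H,\;H\xi+H^2\min(\beta\xi^2,\xi)\}.$$

**Theorem 2.3.** *There is an absolute constant $c>0$ with the following property. Let $\beta,\xi>0$, let $\gamma\in(0,1)$, and let $|\mathcal A|$ be even. There exist an instance with $d\le4|\mathcal A|$, a distribution $\mu$, an integer $n_0$ and a tolerance $\varepsilon_0>0$ such that, for every $n\ge n_0$:*

1. *$n$ is admissible and $\xi_n\le\xi$.*
2. *For every $T\ge0$, if $\|w_t-w_{\pi_t}\|_\infty\le\varepsilon_0$ for all $t<T$, then*
$$V^*(\mu)-V^{\pi_T}(\mu)\ge c\,b(\beta,\xi).$$

With the exact critic, every iterate is suboptimal by $c\,b(\beta,\xi)$. Averaging, early stopping and selecting the best iterate therefore do not help. With the sampled critic, Markov's inequality and a union bound give an expected gap of at least $(1-T\sigma^2/\varepsilon_0^2)\,c\,b(\beta,\xi)$.

*Remark.* The proof gives $c=10^{-9}$, which we have not optimized. The instances that produce the second term of $b$ have small $\lambda_{\min}(\Phi^\top\mathcal K\Phi)$ and large $\zeta_{\max}$. The theorem thus concerns bias bounds that, like those in Table 1, do not involve these quantities. For the sampled critic, we make no claim about the limit $T\to\infty$ with $\sigma>0$ fixed.

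### 2.5 Stepsize and Sample Complexity Analysis

Fix $\gamma$ and an even $|\mathcal A|$. Let $\mathcal B(\beta,\xi)$ be the supremum of $\limsup_T\|V^*-V^{\pi_T}\|_\infty$ under the exact critic, over all instances and admissible $n$ with $\xi_n\le\xi$. The symbol $\asymp$ denotes equality up to absolute constants.

**Corollary 2.1.** *We have $\mathcal B(\beta,\xi)\asymp b(\beta,\xi)$, and*
$$\sup_{\xi>0}\frac{\mathcal B(\beta,\xi)}{\xi}\asymp H+\min(\sqrt\beta\,H^{3/2},\,H^2).$$
*Both statements also hold with $\mathbb E[V^{\pi_{\hat T}}]$ in place of $V^{\pi_T}$.*

The coefficient is of order $H$ for $\beta\le1/H$. It reaches the API value $H^2$ only when $\beta$ is at least of order $H$. For a fixed number of actions and $\beta=\log|\mathcal A|$, the worst-case bias is $o(H)$ exactly when $\xi=o(H^{-1/2})$. The bound $4H^2\xi$ requires $\xi=o(H^{-1})$ for the same conclusion.

**Corollary 2.2.** *In Theorem 2.2, take $\beta=1-\gamma$. Then*
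$$\mathbb E\|V^*-V^{\pi_T}\|_\infty\le\frac{(2+\log|\mathcal A|)H^2}{T}+5H(\xi+\sigma).$$
*For $\epsilon\in(0,1]$, this is at most $\epsilon+5H\xi$ after $\tilde{\mathcal O}(nf^2H^6\ell^{-3}\epsilon^{-3})$ samples, where $\tilde{\mathcal O}$ hides logarithms and mixing constants.*

The corresponding result of CKM has $H^8$ in the sample size and bias $4H^2\xi$. Chen and Maguluri (2022) obtain the better exponent $\epsilon^{-2}$, with a bias bound of order $H^2\xi$.

## 3. Proof Sketch of Theorems 2.1–2.3

Complete proofs are in Appendices A, B and C.

### 3.1 Proof Sketch of Theorem 2.1

We first approximate $e$ by a polynomial in the action probabilities. States that share features also share a policy. A chain of copies of the original states therefore carries a terminal reward back to its start, multiplied by a monomial.

This signal is tiny, so we read it at probe states. The behavior policy visits the probes far more often than the original states, and the projection in (1) amplifies the signal to the required size. A twin chain with the opposite terminal reward cancels all other contributions.

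### 3.2 Proof Sketch of Theorem 2.2

The actor step is equivalent to
$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\beta\hat Q_t(s,a)),\qquad\pi_0\text{ uniform},\tag{2}$$
with $\hat Q_t=\Phi w_t$. We prove a deterministic bound for this update.

**Proposition 3.1.** *Let $\hat Q_t$ in (2) be arbitrary, and put $\delta_t=\|\hat Q_t-Q^{\pi_t}\|_\infty$. Let $\bar V$, $\bar\delta$ and $\bar\psi$ be the averages of $V^{\pi_t}$, $\delta_t$ and $\psi(\delta_t)$ over $0\le t<T$. Then, at every state,*
$$V^*-\bar V\le\frac{H\log|\mathcal A|}{\beta T}+\frac{2H^2}T+2H\bar\delta+H^2\bar\psi,\qquad V^{\pi_T}\ge\bar V-2H\bar\delta .$$

The first inequality follows the $\mathcal O(1/T)$ argument of Agarwal et al. (2021) and CKM. We retain a KL divergence that they discard and use it to absorb the error, as is customary in stochastic mirror descent (e.g., Lan, 2023). The second inequality reflects the fact that exponential weights has nonnegative regret (Gofer and Mansour, 2016).

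### 3.3 Proof Sketch of Theorem 2.3

A one-state example gives the term $H\xi$. The other term is larger by the factor $\chi=H\min(\beta\xi,1)$, so it matters only when $\chi$ is large.

**Proposition 3.2.** *Suppose that $|\mathcal A|$ is even, $\chi>10^7$ and $\xi(1+\chi)\le1$. There exist a four-state MDP, a distribution $\mu$, a continuous error rule $e$ with $\|e(\pi)\|_\infty\le\xi/2$, and $\varepsilon_1>0$ with the following property. If (2) is run with $\|\hat Q_t-Q^{\pi_t}-e(\pi_t)\|_\infty\le\varepsilon_1$ for all $t<T$, then*
$$V^*(\mu)-V^{\pi_T}(\mu)\ge10^{-8}H\xi\chi .$$

The MDP has two junctions. At each of them, the agent can continue for free or take a costly exit. Suppose $\beta\xi\le1$. Errors at the absorbing state behind the first exit move its policy by order $\beta\xi$ per iteration, and hence its value by order $\beta\xi^2H$. We use this to make the relative value of the two exits oscillate.

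Now consider the sum of the log-partition functions at the junctions. It is convex, so each update changes it by more than its linearization. This surplus is the mixability gap of de Rooij et al. (2014), and it also drives the outward drift of multiplicative weights in zero-sum games (Bailey and Piliouras, 2018).

Here the surplus pushes both junctions toward their exits. It offsets a true disadvantage of order $\beta\xi^2H$ per step, which corresponds to a loss of order $\beta\xi^2H^2$ in value. A feedback rule makes the oscillation stable, and Theorem 2.1 turns that rule into features.

## 4. Conclusion

The worst-case bias of off-policy NAC depends on the actor's stepsize. It moves from order $H\xi$ to order $H^2\xi$ as $\beta\xi$ grows from $1/H$ to $1$. The exact solution of the projected Bellman equation attains this bias throughout the range. It remains open whether well-conditioned features admit a smaller bias in the intermediate range, and what the sharp formula is for general stepsize schedules.

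## Appendix A. Analysis of the Critic

### A.1 Proof of Theorem 2.1

Put $\mathcal X=\mathcal S\times\mathcal A$. By the Weierstrass theorem, after halving $\varepsilon$ we may assume that each coordinate $e_i$, $i\in\mathcal X$, is a polynomial in the numbers $\pi(a|s)$. Multiplying monomials by $\sum_a\pi(a|s)=1$, we may also assume that all monomials have the same degree $N\ge1$. Thus
$$e_i(\pi)=\sum_{\mathbf y\in\mathcal X^N}c_{i,\mathbf y}\prod_{k=1}^N\pi(a_k|s_k),\qquad\mathbf y=((s_1,a_1),\dots,(s_N,a_N)).$$
We will choose a small $\eta>0$, then a small $\nu>0$, and finally a large $n_0$. Constants in $\mathcal O(\eta)$ depend only on $M$ and these polynomials.

**Step 1: The MDP.** Add a *sink* to $\mathcal S$. For each $i\in\mathcal X$ and each sign $\pm$, add a *probe* $o_i^\pm$ and a *gate*. For each $i$, sign and word $\mathbf y$, add a chain consisting of *copies* of $s_1,\dots,s_N$ followed by a *terminal* state. The rewards and transitions are as follows.

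- At $s\in\mathcal S$, action $a$ earns $\mathcal R(s,a)$. With probability $1-\eta$ the next state is drawn from $P_a(s,\cdot)$. Otherwise it is the sink.
- At the copy of $s_k$ in position $k$, action $a$ earns $\mathcal R(s_k,a)$. With probability $1-\eta$ the next state is drawn from $P_a(s_k,\cdot)$ and lies in $\mathcal S$. Otherwise it is the next state of the chain if $a=a_k$, and the sink if $a\ne a_k$.
- A terminal state earns $\pm\eta c_{i,\mathbf y}$, according to its sign. With probability $\eta$ it moves to a uniformly chosen state of $\mathcal S$.
- The sink moves with probability $\eta$ to a uniformly chosen probe.
- A probe moves with probability $\eta$ to its gate.
- At a gate, one distinguished action moves with probability $\eta$ to the start of a uniformly chosen chain with the same $i$ and sign.

All unspecified transitions go to the sink, and all unspecified rewards are zero. For small $\eta$, the rewards lie in $[-1,1]$.

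Fix a policy of $M'$, with value functions $V',Q'$ and restriction $\pi$ to $\mathcal S$. If $s'$ is $s$ or a copy of $s$, then
$$\Big|Q'(s',a)-\mathcal R(s,a)-\gamma\sum_{s''\in\mathcal S}P_a(s,s'')V'(s'')\Big|\le2\eta H .$$
Applying this first on $\mathcal S$, where $\mathcal T_\pi$ is a contraction, and then on the copies gives
$$|Q'(s',a)-Q_M^\pi(s,a)|\le2\eta H^2.\tag{3}$$
This proves part 2 for small $\eta$.

At each remaining state, $Q'=\gamma V'(\text{sink})+\mathcal O(\eta)$. At the sink itself, this gives $V'(\text{sink})=\mathcal O(\eta)$. Hence
$$Q'=\mathcal O(\eta)\quad\text{at the sink, probes, gates and terminal states.}\tag{4}$$

**Step 2: The behavior policy and features.** Let $\pi_b$ be uniform except at the gates. There the distinguished action has probability $\nu$, and the other actions share the rest equally.

Every state leads to the sink, which has a self-loop. For $\nu>0$ the sink leads to every state, so Assumption 2.1 holds. All probes have the same stationary probability $\mu_o$, because they are entered only from the sink and with equal probabilities.

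For $\nu=0$ the stationary distribution is still unique. It is positive on the probes and zero on $\mathcal S$ and the copies. By uniqueness, it is the limit of the stationary distributions as $\nu\to0$.

For $i=(s,a)$, let $\mathcal X_i$ consist of the pairs $(s',a)$ such that $s'$ is $s$ or a copy of $s$. Define
$$\Lambda=\frac{|\mathcal A||\mathcal X|^N}{2\eta(\gamma\eta)^{N+2}},\qquad\omega_i=\frac{\Lambda\,\kappa_b(\mathcal X_i)}{\mu_o}.$$
For fixed $\eta$, we have $\omega_i\to0$ as $\nu\to0$.

The $i$th column of $\Phi$ equals $1$ on $\mathcal X_i$, equals $\pm\omega_i$ on all actions at $o_i^\pm$, and vanishes elsewhere. The columns have disjoint supports, and the rows are normalized once all $\omega_i\le1$. Part 1 holds by construction. Under $\pi_\theta$, each copy uses the action distribution of its original, and every other added state uses the uniform distribution.

**Step 3: The signal at the probes.** Let $Q'$ be the $Q$-function of $\pi_\theta$, and compare the values of corresponding states with signs $+$ and $-$. Transitions into $\mathcal S$ or into the sink contribute equally to both.

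The difference is $2\eta c_{i,\mathbf y}$ at the terminal states. Going backward, the copy in position $k$ multiplies it by $\gamma\eta\,\pi(a_k|s_k)$. The gate averages over $\mathbf y$ and multiplies by $\gamma\eta/|\mathcal A|$. The probe multiplies by $\gamma\eta$. Therefore, for every action $a$,
$$Q'(o_i^+,a)-Q'(o_i^-,a)=e_i(\pi)/\Lambda.\tag{5}$$

**Step 4: The projection.** Let $J=(\Phi^\top\mathcal K\Phi)^{-1}\Phi^\top\mathcal K$. Write $\langle h\rangle_B$ for the $\kappa_b$-weighted average of $h$ over $B$, identifying a state with its set of state-action pairs. Since the columns have disjoint supports,
$$(Jh)_i=\frac{\langle h\rangle_{\mathcal X_i}+\Lambda\big(\langle h\rangle_{o_i^+}-\langle h\rangle_{o_i^-}\big)}{1+2\Lambda\omega_i}.$$
In particular, $\|Jh\|_\infty\le(1+2\Lambda)\|h\|_\infty$. By (3) and (5),
$$(JQ')_i=\frac{Q_M^\pi(i)+e_i(\pi)+\mathcal O(\eta)}{1+2\Lambda\omega_i}.\tag{6}$$

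All large $n$ are admissible. Let $w=w_{\pi_\theta}$. Since $w=J\mathcal T^n_{\pi_\theta}(\Phi w)$ and $\mathcal T^n_{\pi_\theta}Q'=Q'$,
$$\|w-JQ'\|_\infty\le(1+2\Lambda)\gamma^n(\|w\|_\infty+H)\le(1+2\Lambda)\gamma^n\big(\|w-JQ'\|_\infty+(2+2\Lambda)H\big).$$
Hence $w-JQ'\to0$ as $n\to\infty$, uniformly in $\theta$. By (6), choosing $\eta$, $\nu$ and $n_0$ in this order makes $\|w-Q_M^\pi-e(\pi)\|_\infty$ arbitrarily small, uniformly in $\theta$ and $n\ge n_0$. This proves part 3.

On $\mathcal X_i$, it follows from (3) that $\Phi w-Q'$ is arbitrarily close to $e_i(\pi)$. At all other pairs, $Q'$ is small by (4), and $|\Phi w|\le\max_i\omega_i|w_i|$. The latter is small because $\omega_i\to0$ and $\|w\|_\infty\le H+\max_\pi\|e(\pi)\|_\infty+\varepsilon$. This proves part 4. ∎

## Appendix B. Analysis of the Actor

### B.1 Proof of Proposition 3.1

All relations below hold state by state. Write $V_t=V^{\pi_t}$, $Q_t=Q^{\pi_t}$ and $e_t=\hat Q_t-Q_t$. Let $(\pi h)(s)=\sum_a\pi(a|s)h(s,a)$, and let $P_\pi$ be the state transition matrix of $\pi$.

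The Bellman equations give
$$(\pi-\pi_t)Q_t=(I-\gamma P_\pi)(V^\pi-V_t).$$
By (2), $\beta\hat Q_t$ differs from $\log(\pi_{t+1}/\pi_t)$ by a function of the state alone. Put $g_t=\mathrm{KL}(\pi_t\|\pi_{t+1})/\beta\ge0$. Then, for every policy $\pi$,
$$(I-\gamma P_\pi)(V^\pi-V_t)=\frac{\mathrm{KL}(\pi\|\pi_t)-\mathrm{KL}(\pi\|\pi_{t+1})}{\beta}+g_t-(\pi-\pi_t)e_t.\tag{7}$$
The matrix $(I-\gamma P_\pi)^{-1}$ dominates $I$ entrywise and has row sums $H$.

First take $\pi=\pi_{t+1}$, and let $l=\|\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s)\|_1\in[0,2]$. By Pinsker's inequality, the right side of (7) is at least
$$g_t+\frac{l^2}{2\beta}-l\delta_t\ge g_t-\psi(\delta_t).$$
Hence $V_{t+1}-V_t\ge g_t-H\psi(\delta_t)$. Since $V_T-V_0\le2H$, the average $\bar g$ of the $g_t$ satisfies
$$0\le\bar g\le2H/T+H\bar\psi.\tag{8}$$

Next, average (7) over $t$ for a fixed $\pi$:
$$\Big|(I-\gamma P_\pi)(V^\pi-\bar V)-\frac{\mathrm{KL}(\pi\|\pi_0)-\mathrm{KL}(\pi\|\pi_T)}{\beta T}-\bar g\Big|\le2\bar\delta .$$
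For $\pi=\pi^*$, use $\mathrm{KL}(\pi^*\|\pi_0)\le\log|\mathcal A|$ and (8), and apply $(I-\gamma P_{\pi^*})^{-1}$. This gives the first claim.

For $\pi=\pi_T$, both the KL difference and $\bar g$ are nonnegative. Thus $(I-\gamma P_{\pi_T})(V_T-\bar V)\ge-2\bar\delta$, which gives the second claim. ∎

### B.2 Proof of Theorem 2.2

The normalization of the features gives $\delta_t\le\xi+\|w_t-w_{\pi_t}\|_2$. By Fact 2.1 and Minkowski's inequality, $\mathbb E\delta_t^2\le(\xi+\sigma)^2$. Consequently $\mathbb E\delta_t\le\xi+\sigma$, and
$$\mathbb E\psi(\delta_t)\le\min(\beta\,\mathbb E\delta_t^2/2,\;2\,\mathbb E\delta_t)\le\psi(\xi+\sigma).$$
Taking expectations in the first inequality of Proposition 3.1 proves the bound for $\pi_{\hat T}$. For $\pi_T$, combine its two inequalities, maximize over states, and take expectations. ∎

### B.3 Proof of Corollary 2.2

Put $\delta=\xi+\sigma$. If $\delta\le2$, then $H^2\psi(\delta)\le H\delta^2/2\le H\delta$, and the bound follows from Theorem 2.2. If $\delta>2$, it holds because the gap never exceeds $2H$.

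Now take $T=\lceil2(2+\log|\mathcal A|)H^2/\epsilon\rceil$ and require $\sigma\le\epsilon/(10H)$. Since $\ell\le1$, the prefactor in Fact 2.1 is at most $9H^2/\ell$. It therefore suffices to take $\alpha\tau$ of order $\epsilon^2\ell^2/(f^2H^4)$, with a small constant, and
$$K=\tau+\tilde{\mathcal O}(1/(\ell\alpha))=\tilde{\mathcal O}(nf^2H^4\ell^{-3}\epsilon^{-2}).$$
The algorithm uses $T(K+n)$ samples. ∎

## Appendix C. Analysis of the Lower Bound

### C.1 Proof of Proposition 3.2

**Step 1: The reference oscillation.** Note that $H\ge\chi>10^7$. Put
$$G=\frac{\beta\xi\chi}{1000},\qquad L=\frac{HG}{6000},\qquad U=\frac{\gamma\beta\xi H}4\ge\frac{\beta\xi H}5,$$
and choose an amplitude $D$ and a period $m$ by
$$(D,m)=\begin{cases}(G,\;2),&G\ge1,\\(1,\;\lceil3/\sqrt G\rceil),&G<1.\end{cases}$$
Since $G=10^{-3}H\min(\beta^2\xi^2,\beta\xi)$, in both cases $D/m\le10^{-3}\beta\xi H$ and $D/m^2\le10^{-3}\beta^2\xi^2H$.

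Define the $m$-periodic sequences
$$\Delta_t^*=D\sin^2\frac{\pi t}m,\qquad v_t^*=\Delta_{t+1}^*-\Delta_t^*=D\sin\frac\pi m\,\sin\frac{\pi(2t+1)}m .$$
Bounding the first two derivatives of $t\mapsto D\sin^2(\pi t/m)$ gives
$$|v_t^*|\le\pi D/m\le U/4,\qquad|v_{t+1}^*-v_t^*|\le2\pi^2D/m^2\le\beta\xi U/10 .$$

Let $v(x)=v_0^*+U\tanh(x/2)$, and define $x_t^*$ by $v(x_t^*)=v_t^*$. Every $x_t^*$ lies in the interval where $|\tanh(x/2)|\le1/2$, and $v'\ge3U/8$ on that interval. Hence
$$x_0^*=0,\qquad|x_{t+1}^*-x_t^*|\le\tfrac4{15}\beta\xi<\tfrac12\beta\xi.\tag{9}$$
Because $\chi>10^7$, we also have
$$|v(x)|\le5U/4\le L/2\quad\text{for all }x.\tag{10}$$

**Step 2: The MDP.** Split the actions equally into types $+$ and $-$. There are two junctions $1,2$ and two absorbing states $\bar1,\bar2$.

At junction $j$ all rewards are zero. Type $+$ exits to $\bar j$, and type $-$ moves to a uniformly chosen junction. At the absorbing states,
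$$\mathcal R(\bar1,\pm)=\frac{v_0^*-L}{\beta\gamma H}\pm\frac\xi4,\qquad\mathcal R(\bar2,\pm)=-\frac L{\beta\gamma H}.$$
These rewards lie in $[-1,1]$, because $L/(\beta H)=\xi\chi/(6\cdot10^6)$ and $\xi(1+\chi)\le1$. Let $\mu$ be uniform on the junctions.

For a policy with full support, let $p_j$ be the probability of type $+$ at junction $j$, and let $y_j=\log(p_j/(1-p_j))$. Let $x$ be the log-odds of type $+$ at $\bar1$. Put
$$q=p_1+p_2,\qquad z=\frac{y_1+y_2}2,\qquad\Delta=y_1-y_2,\qquad W=\beta V^\pi(\mu),\qquad v=v(x).$$
All value functions depend only on $(z,\Delta,x)$.

Multiplied by $\beta$, the $Q$-values of the two exits are $v-L$ and $-L$, and that of continuing is $\gamma W$. By (10), both exits have negative value under every policy. Hence $V^*(\mu)=0$.

When the critic has no error at the junctions, update (2) adds $u_j$ to $y_j$, where
$$u_1=v-L-\gamma W,\qquad u_2=-L-\gamma W .$$
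Averaging the identities $\beta V^\pi(j)=\gamma W+p_ju_j$ gives
$$p_1u_1+p_2u_2=-\Gamma,\quad\text{where }\Gamma:=-\frac{2W}H,\qquad\text{and}\qquad-W=\frac{qL-p_1v}{2(1-\gamma)+\gamma q}.\tag{11}$$
By (10), the last numerator lies in $[qL/2,\,3qL/2]$. The denominator lies in $[q,2]$. Therefore
$$-W\ge\frac{qL}4,\qquad\frac{qL}{2H}\le\Gamma\le\frac{3L}H=\frac G{2000}.\tag{12}$$

From $u_1-u_2=v$ and (11), we get $u_1=(p_2v-\Gamma)/q$ and $u_2=(-p_1v-\Gamma)/q$. The next values of $\Delta$ and $z$ are thus
$$\Delta^+=\Delta+v,\qquad z^+=z-\frac{(p_1-p_2)v}{2q}-\frac\Gamma q.\tag{13}$$

**Step 3: The oscillation keeps the exits likely.** The *reference run from $z$* starts at $(z,0,0)$ and follows (13) for $m$ steps, with $x$ set to $x_t^*$ at time $t$. Along it, $\Delta_t=\Delta_t^*$. It therefore ends at $(\Psi(z),0,0)$ for a continuous function $\Psi$.

*Claim: if $z\ge0$, then $\Psi(z)>0$, and $q\ge1/2$ throughout the run.*

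*Case $G\ge1$.* Here $D=G$, $v_0^*=D$ and $v_1^*=-D$. At time $0$ we have $p_1=p_2\ge1/2$. By (12) and (13), $z-D/2000\le z_1\le z$.

At time $1$ we have $y_1=z_1+D/2\ge D/4$, so $q\ge1/2$. Also $p_1\ge p_2$. With these time-$1$ probabilities, (13) gives
$$\Psi(z)\ge z+\frac{(p_1-p_2)D}4-\frac{3D}{2000}.$$
This is positive if $z\ge D/4$. Otherwise $y_2=z_1-D/2\le-D/4$ at time $1$. Then $p_1-p_2\ge\tanh(1/8)>0.12$, and the right side is again positive.

*Case $G<1$.* Here $D=1$ and $4\le m\le4/\sqrt G$. By (12), the sum of $\Gamma$ over the $m$ steps is at most $mG/2000\le1/(125m)$. Consider the convex function
$$E(y)=\log(1+e^{y_1})+\log(1+e^{y_2}),$$
whose gradient is $(p_1,p_2)$. By (11),
$$E(y+u)-E(y)=-\Gamma+R,$$
where the Taylor remainder $R$ is nonnegative.

Initially $E\ge2\log2$, so $E\ge\log2$ throughout. Since $e^{-E}=(1-p_1)(1-p_2)\ge1-q$, this gives $q\ge1/2$.

The final value of $E$ is $2\log(1+e^{\Psi(z)})$, so it remains to show that this value exceeds $2\log2$. For $z\ge1$, it is at least $2\log(1+e)-1/(125m)>2\log2$.

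For $0\le z\le1$, use $|u_j|\le|v|+2\Gamma$ and $\sum_{t<m}|v_t^*|\le2$. They show that $y$ remains in $[-4,4]^2$, where the Hessian of $E$ is at least $I/60$. Hence
$$R\ge\frac{u_1^2+u_2^2}{120}\ge\frac{v^2}{240}.$$
Moreover, $\sum_{t<m}(v_t^*)^2=\frac m2\sin^2\frac\pi m\ge\frac2m$. Over the run, $E$ therefore increases by at least $\frac1{120m}-\frac1{125m}>0$. This proves the claim.

For $z\ge0$, the increments in (13) are bounded along the run. As $z\to\infty$, it follows that $p_1-p_2\to0$ at each of the $m$ steps, whereas $\Gamma/q\ge L/(2H)$. Thus $\Psi(z)<z$ for all large $z$. Since $\Psi$ is bounded on compact intervals, there is $z_+>0$ with
$$\Psi([0,z_+])\subset(0,z_+).\tag{14}$$

**Step 4: The error rule.** The points $(\Delta_t^*,x_t^*)$, $0\le t<m$, are distinct. This is clear for $m=2$. For $m\ge4$, such a point determines $\cos(2\pi t/m)$ and $\cos(2\pi(t+1)/m)$, and hence $t$.

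Near the $t$th point, define
$$k_t(\Delta,x)=v^{-1}\big(\Delta_{t+2}^*-\Delta-v(x)\big)-x .$$
At the point itself, $k_t=x_{t+1}^*-x_t^*$. By (9), $k_t$ is continuous and bounded in absolute value by $\beta\xi/2$ on a neighborhood of that point.

Choose $Z$ strictly larger than the maximum of $|z_t|$ over all reference runs from $[0,z_+]$. Using cutoff functions with disjoint supports, we obtain a continuous, compactly supported function
$$k:\mathbb R^3\to[-\beta\xi/2,\,\beta\xi/2]$$
such that $k(z,\Delta,x)=k_t(\Delta,x)$ whenever $|z|\le Z$ and $(\Delta,x)$ is close enough to the $t$th point. Set $k=0$ when one of $y_1,y_2,x$ is infinite. Then $k$ is a continuous function of the policy.

Define
$$e(\pi)(\bar1,\pm)=\pm\Big(\frac k{2\beta}-\frac\xi4\Big),$$
and let $e(\pi)$ vanish at the other three states. Then $\|e(\pi)\|_\infty\le\xi/2$.

The true $Q$-values of the two types at $\bar1$ differ by $\xi/2$. Update (2) with $\hat Q_t=Q^{\pi_t}+e(\pi_t)$ is therefore the continuous map $\mathcal F$ on $\mathbb R^3$ given by (13) and $x^+=x+k$. Its orbits from $[0,z_+]\times\{(0,0)\}$ follow the reference runs.

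**Step 5: Stability.** Let $\mathcal C=[0,z_+]\times[-\iota,\iota]^2$. By uniform continuity, for small $\iota>0$ the first $m$ iterates of each point of $\mathcal C$ stay close to a reference run. In particular, they satisfy $q>1/3$ and use $k=k_t$ at time $t$.

The definition of $k_t$ then gives $\Delta_{t+1}+v(x_{t+1})=\Delta_{t+2}^*$ for $0\le t<m$. Taking $t=m-2$ and $t=m-1$ shows that $(\Delta_m,x_m)=(0,0)$. By (14), after decreasing $\iota$ if necessary, the compact set $\mathcal F^m(\mathcal C)$ lies in the interior of $\mathcal C$.

Now suppose only that $\|\hat Q_t-Q^{\pi_t}-e(\pi_t)\|_\infty\le\varepsilon_1$. Each new log-odds then differs from its value under $\mathcal F$ by at most $2\beta\varepsilon_1$. Each coordinate of $(z,\Delta,x)$ is thus perturbed by at most $4\beta\varepsilon_1$ per step.

By uniform continuity again, for small $\varepsilon_1$ any $m$ perturbed steps that start in $\mathcal C$ end in $\mathcal C$ and keep $q\ge1/4$. The uniform policy corresponds to $(0,0,0)\in\mathcal C$. By induction over periods, $q\ge1/4$ at all times up to $T$. Finally, (12) gives
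$$V^*(\mu)-V^{\pi_T}(\mu)=-\frac W\beta\ge\frac L{16\beta}=\frac{H\xi\chi}{9.6\cdot10^7}\ge10^{-8}H\xi\chi.\qquad\blacksquare$$

### C.2 Proof of Theorem 2.3

We have $b(\beta,\xi)=H\min\{1,\xi(1+\chi)\}$. The quantity $\xi(1+\chi)$ increases continuously from zero with $\xi$. Decreasing $\xi$ if necessary, we may therefore assume $\xi(1+\chi)\le1$ without changing $b$.

Suppose first that $\chi\le10^7$. Take one state, give half of the actions reward $\xi$ and the others reward $-\xi$, and let $\pi_b$ be uniform. Use the single feature $\phi\equiv1$. Every $\pi_\theta$ is uniform, with $V^{\pi_\theta}=0$ and $Q^{\pi_\theta}=\pm\xi$. Equation (1) reads $w=\gamma^nw$, so $w=0$ and $\xi_n=\xi$. Whatever the critic returns, the gap is $H\xi\ge b/(1+10^7)$.

Suppose now that $\chi>10^7$. Apply Theorem 2.1 to the MDP and error rule of Proposition 3.2, with
$$\varepsilon=\min\{\varepsilon_1/2,\;\xi/2,\;10^{-9}H\xi\chi\},$$
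and put $\varepsilon_0=\varepsilon_1/2$. Then $d=4|\mathcal A|$, and part 4 gives $\xi_n\le\xi$.

By part 1, the restrictions of the iterates to the four original states follow (2) with $\hat Q_t=w_t$. By part 3 and the assumption on $w_t$, the hypothesis of Proposition 3.2 holds. By part 2, passing to the larger MDP changes both the optimal value and the value of $\pi_T$ by at most $\varepsilon$. The gap is therefore at least
$$10^{-8}H\xi\chi-2\varepsilon\ge8\cdot10^{-9}H\xi\chi\ge10^{-9}\,b(\beta,\xi).\qquad\blacksquare$$

### C.3 Proof of Corollary 2.1

Theorem 2.2 with $\sigma=0$, together with the trivial bound $2H$, gives $\mathcal B\le4b$. Theorem 2.3 gives $\mathcal B\ge cb$. Both arguments also apply to $\pi_{\hat T}$.

The minimum of two positive numbers is at most their geometric mean, so $\min(H,\beta\xi^2H^2)\le\sqrt\beta\,H^{3/2}\xi$. Hence
$$b(\beta,\xi)/\xi\le H+\min(\sqrt\beta\,H^{3/2},H^2).$$
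Conversely, $b/\xi\to H$ as $\xi\to0$. At $\xi=\max\{(\beta H)^{-1/2},H^{-1}\}$ we have $b=H$, and so $b/\xi=\min(\sqrt\beta\,H^{3/2},H^2)$. The supremum of $b/\xi$ is therefore at least half of the upper bound. ∎
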